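# Efficiency of the Log-Rank Test under Covariate-Adaptive and Follow-up-Adaptive Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-adaptive randomization is routine in survival trials. Ye and Shao showed that it makes the log-rank test conservative, and that the test remains less efficient than a correct Cox score test after its variance is calibrated. We ask how much of this loss a randomization scheme can remove. We assume finitely many strata, uniform accrual, treatment-independent censoring and local proportional hazards alternatives within strata.

We construct a biased coin that uses the accrued follow-up of earlier patients. When follow-up is negligibly short relative to accrual, it gives the ordinary log-rank test its nominal asymptotic level without a model for the covariate effects. If the mean log-rank residual varies across strata, it also makes that test asymptotically equivalent to the stratified log-rank test. No scheme using only baseline data does this, and ours does it with the least possible imbalance. When follow-up is a fixed fraction, below one, of the accrual period, we find the best attainable efficiency.

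Under a Cox model for the strata, with independent censoring whose survival function is log-concave on the cumulative hazard scale, the required imbalance is at most that of simple randomization. Under the same conditions we find the exact worst-case efficiency of Ye and Shao's calibrated test, and show that stratified permuted blocks deliver at least half of the sample size saving obtained by modelling.

## 1. Introduction

Patients in a survival trial enter one at a time, and their treatments are usually assigned so as to balance the arms within strata of prognostic factors. Stratified permuted blocks (Zelen, 1974) and the biased coin (Efron, 1971) are common choices. The primary analysis is often an ordinary log-rank test, which ignores the strata.

In linear models, balancing the strata makes a calibrated unadjusted test as efficient as an adjusted one (Shao et al., 2010). Bai et al. (2023) obtain a broad version of this principle for finely stratified experiments. Ye and Shao (2020) found two obstacles in survival analysis. Balance makes the log-rank test conservative. Their calibration repairs the level, but the calibrated test is still less efficient than the score test of a correct Cox model. In their theory, efficiency increases as an imbalance constant $\nu_D$ decreases, and a gap remains at $\nu_D=0$.

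Later work treats minimization (Johnson et al., 2022) and adds baseline covariates to the log-rank statistic (Ye et al., 2024; Zhou et al., 2026), following Lu and Tsiatis (2008). With stratum indicators as covariates, that adjustment reproduces the efficiency at $\nu_D=0$ and leaves the same gap. For simple randomization, efficiency formulae go back to Lagakos and Schoenfeld (1984) and Slud (1991). We know of no work asking whether another design could remove both obstacles, or giving the exact worst case of the gap for a given censoring distribution.

The gap arises because risk sets that are balanced at entry lose their balance as patients fail (see Aalen et al., 2015). In a sequential trial, much of this happens while recruitment is still open, so later assignments can compensate for it. Our contributions are as follows.

First, we construct a design that does so. For short follow-up and prognostic strata, it makes the ordinary log-rank test asymptotically exact and efficient. This requires a specific positive amount of imbalance $\nu_*$, which we identify. Second, when follow-up is a fixed fraction of the accrual period, we determine the best efficiency that a design can give the ordinary or calibrated test. Third, under a Cox model with independent log-concave censoring, we prove a sharp bound on $\nu_*$. It yields the exact worst-case efficiency of the designs already in use.

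Our design belongs to the family of covariate-adjusted response-adaptive schemes reviewed by Rosenberger and Sverdlov (2008). Aiming Efron's coin at an estimated target is an idea of Hu et al. (2009). Those schemes pursue a desirable limiting allocation. Ours keeps the allocation at one half and steers its fluctuations of order $n^{-1/2}$.

Section 2 describes the setting, Section 3 states the results, and Section 4 evaluates the bounds. Section 5 concludes. Proofs are in the Appendix.

## 2. Design and Hypothesis Testing

### 2.1 Design

Patient $i=1,\dots,n$ enters at calendar time $ih_n$ and is followed for at most a fixed time $\tau$. The analysis takes place when all follow-up is complete. We assume that the ratio of follow-up to accrual converges:
$$\tau/(nh_n)\to\eta\in[0,1).$$
The strata $Z_i$ are i.i.d. on $K$ levels with probabilities $\pi_z>0$, and $n_z$ is the size of stratum $z$. Let $I_i$ be the treatment indicator and $\epsilon_i=2I_i-1$, and put
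$$D_m(z)=\sum_{i\le m:\,Z_i=z}\epsilon_i,\qquad \Delta_n=\sum_z D_n(z)^2/n_z .$$

The outcome is $(X_i,\delta_i)$, where $X_i\le\tau$ is the time to failure or censoring and $\delta_i$ indicates failure. Let $\mathcal H_i(t)$ consist of $Z_i$ and the patient's follow-up through time $t$ on study. When patient $m$ enters, patient $i\le m$ has been on study for $t_{im}=\min\{(m-i)h_n,\tau\}$.

A *design* chooses $I_m$ as a function of the strata, independent random numbers and the histories $\mathcal H_i(t_{im})$, $i<m$. A *baseline design* uses only the strata and the random numbers. We consider designs satisfying the following condition under the null hypothesis.

**(D0)** $\max_{m\le n}|D_m(z)|=o_p(n)$ for every $z$.

Ye and Shao study baseline designs with the following property, which combines their (D1) and (D2).

**(D)** The variables $n_z^{-1/2}D_n(z)$ converge jointly to independent $N(0,\nu_D)$ variables.

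Here $\nu_D=1$ for simple randomization, $1/3$ for the stratified urn design, and $0$ for stratified permuted blocks and the stratified biased coin. Under (D), $\Delta_n\to\nu_D\chi^2_K$ in distribution.

### 2.2 Hypothesis testing

Given stratum and treatment, a patient's outcome is generated independently of everything preceding it. The null hypothesis $H_0$ is that the law of $(X_i,\delta_i)$ given $Z_i$ is the same in both arms. This follows from Ye and Shao's null hypothesis together with their conditions of non-informative and treatment-independent censoring. Under $H_0$ we may therefore take $(Z_i,X_i,\delta_i)$ to be i.i.d., whatever the design. Expectations refer to $H_0$.

Throughout, failure and censoring have bounded cause-specific hazards on $[0,\tau)$ in each stratum, patients reaching $\tau$ are censored, and $E\delta_i>0$. Write $\lambda_z$ for the failure hazard in stratum $z$ and $y_z(t)=P(X_i\ge t\mid Z_i=z)$. The pooled hazard is
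$$\tilde\lambda=\sum_z\pi_zy_z\lambda_z\Big/\sum_z\pi_zy_z .$$
The cumulative hazards are $\Lambda_z$ and $\tilde\Lambda$. Under the local alternative $H_n$, censoring hazards are unchanged and the failure hazard is
$$\lambda_z(t)\exp\{\gamma(I_i-1/2)/\sqrt n\}.$$
No relation among the $\lambda_z$ is assumed until Section 3.4.

Let $\hat\Lambda$ be the pooled Nelson–Aalen estimator and $\bar Y_j(t)$ the number at risk in arm $j$. The ordinary log-rank statistic is $T_L=U_L/\hat\sigma$, where
$$U_L=\frac1{2\sqrt n}\sum_i\epsilon_i\{\delta_i-\hat\Lambda(X_i)\},\qquad
\hat\sigma^2=\frac1n\sum_i\delta_i\frac{\bar Y_0\bar Y_1}{(\bar Y_0+\bar Y_1)^2}(X_i).$$
A *calibrated* statistic divides $U_L$ by a consistent estimator of its asymptotic null standard deviation. The stratified log-rank statistic is denoted by $T_{SL}$.

Put $\sigma_S^2=E\delta_i/4$. We call a statistic *exact* if it converges to $N(0,1)$ under $H_0$. It has *relative efficiency* $e$ if it also converges to $N(\gamma\sigma_S\sqrt e,1)$ under $H_n$ for every $\gamma$, and it is *efficient* if $e=1$. The benchmark is attained by $T_{SL}$ and by the correctly specified Cox score test studied by Ye and Shao.

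## 3. Theorems and Methods

### 3.1 Asymptotics of the log-rank test

Define the residuals
$$O_i=\tfrac12\{\delta_i-\Lambda_{Z_i}(X_i)\},\qquad \tilde O_i=\tfrac12\{\delta_i-\tilde\Lambda(X_i)\}.$$
Each is half of a counting process martingale, so both have mean zero and variance $\sigma_S^2$. Also $E(O_i\mid Z_i)=0$. Put
$$\tilde E_z=E(\tilde O_i\mid Z_i=z),\quad Q_i=\tilde O_i-\tilde E_{Z_i},\quad
\sigma_E^2=\sum_z\pi_z\tilde E_z^2,\quad \sigma_L^2=E(O_i\tilde O_i).$$
We call the strata *prognostic* if $\sigma_E>0$. Finally, let
$$S=n^{-1/2}\sum_i\epsilon_iO_i,\qquad U_1=n^{-1/2}\sum_i\epsilon_iQ_i,\qquad
U_2=n^{-1/2}\sum_zD_n(z)\tilde E_z .$$

Ye and Shao's decomposition continues to hold when assignments depend on outcomes. For general likelihood expansions under adaptive designs, see Armstrong (2022).

**Lemma 1.** *Assume (D0). Under $H_0$ and $H_n$,*
$$U_L=U_1+U_2+o_p(1),\qquad \hat\sigma=\sigma_S+o_p(1),\qquad T_{SL}=S/\sigma_S+o_p(1).$$
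*Under $H_0$, $(S,U_1)$ is asymptotically centred normal with the covariance matrix of $(O_i,Q_i)$. The log likelihood ratio of $H_n$ to $H_0$ is $\gamma S-\gamma^2\sigma_S^2/2+o_p(1)$.*

For a baseline design satisfying (D), $U_2$ is asymptotically independent of $(S,U_1)$. The calibrated test then has Ye and Shao's relative efficiency
$$\mathrm{ARE}(\nu_D)=\frac{\sigma_L^4}{\sigma_S^2\{\sigma_S^2-(1-\nu_D)\sigma_E^2\}}.\tag{1}$$
The best that such a design can do is make $U_2$ vanish. A design that sees the follow-up can instead aim for $U_2=S-U_1$. For prognostic strata, this difference has asymptotic variance $\nu_*\sigma_E^2$, where
$$\nu_*=\frac{E(O_i-Q_i)^2}{\sigma_E^2}=\frac{2(\sigma_S^2-\sigma_L^2)}{\sigma_E^2}-1.\tag{2}$$

### 3.2 Constructing a follow-up-adaptive design

For a patient still under observation, we predict the final residuals from the current history. With $N_i(t)=\delta_i1(X_i\le t)$, the predictions are
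$$O_i(t)=E\{O_i\mid\mathcal H_i(t)\}=\tfrac12\{N_i(t)-\Lambda_{Z_i}(X_i\wedge t)\},$$
$$Q_i(t)=E\{Q_i\mid\mathcal H_i(t)\}=\tfrac12\{N_i(t)-\tilde\Lambda(X_i\wedge t)\}+1(X_i>t)\tilde E_{Z_i}(t)-\tilde E_{Z_i},$$
where
$$\tilde E_z(t)=\frac1{2y_z(t)}\int_t^\tau y_z\,d(\Lambda_z-\tilde\Lambda),\qquad \tilde E_z(0)=\tilde E_z .$$

Fix $p_0\in(1/2,1)$ and integers with $\sqrt n\ll\ell_n\ll k_n\ll n$. The *follow-up-adaptive coin with gain $a\ge0$* works as follows.

1. When patient $m\le n-k_n$ enters, estimate $\pi_z$, $y_z$, $\Lambda_z$ and $\tilde\Lambda$ from the patients with $t_{im}=\tau$, using sample proportions and Nelson–Aalen estimators. Substitution gives $\hat E_z(t)$, $\hat E_z$, $\hat O_i(t)$ and $\hat Q_i(t)$. Let $\hat a$ be $a$ or a consistent estimator of it.

2. Compute the targets
$$d_m(z)=\frac{\hat\pi_z\hat E_z}{\sum_{z'}\hat\pi_{z'}\hat E_{z'}^2}\sum_{i<m}\epsilon_i\{\hat a\,\hat O_i(t_{im})-\hat Q_i(t_{im})\}.\tag{3}$$
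Round them towards zero and truncate them to $[-\ell_n,\ell_n]$. Use zero if an estimate or ratio is undefined. After patient $n-k_n$, keep the targets fixed.

3. If $Z_m=z$, assign treatment 1 with probability $p_0$, $1/2$ or $1-p_0$ according as $D_{m-1}(z)$ is below, at or above $d_m(z)$.

With all targets zero, this is the usual stratified biased coin. With $a=1$, the terms $N_i(t)$ cancel in (3). The design then seeks to balance between the arms the total excess exposure $\Lambda_{Z_i}(X_i)-\tilde\Lambda(X_i)$.

**Theorem 1.** *Let $\eta=0$.*

*(a) The follow-up-adaptive coin with gain $1$ satisfies (D0) and makes $T_L$ exact.*

*(b) If the strata are prognostic, then under this design $T_L=T_{SL}+o_p(1)$ under $H_0$ and $H_n$, so $T_L$ is efficient. Under $H_0$, $\Delta_n\to\nu_*\chi_1^2$ in distribution, and $\nu_*>0$.*

*(c) Suppose the strata are prognostic and some design satisfying (D0) makes $T_L$ exact and efficient. Then it is not a baseline design, and under $H_0$,*
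$$\liminf_nP(\Delta_n>x)\ge P(\nu_*\chi_1^2>x)\quad\text{for all }x>0.$$
*If the design also satisfies (D), then $\nu_D=\nu_*$.*

Thus perfect balance of prognostic strata rules out an efficient log-rank test, even for designs that see the outcomes.

### 3.3 Longer follow-up

When $\eta>0$, some information arrives after the last assignment and cannot be compensated. Let $A$ be independent of the patients, equal to $\tau$ with probability $1-\eta$ and otherwise uniform on $(0,\tau)$. Its law is the limiting distribution of time on study when accrual closes. Define
$$\sigma_P^2=E\{O_i(A)^2\},\qquad v_F=E\{Q_i-Q_i(A)\}^2,$$
$$c_F=E[\{O_i-O_i(A)\}\{Q_i-Q_i(A)\}].$$
The subscripts stand for past and future. These constants and $\sigma_S^2$ are consistently estimated by the corresponding sample moments among patients with completed follow-up.

**Theorem 2.** *Let $0\le\eta<1$ and let the strata be prognostic.*

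*(a) Under the follow-up-adaptive coin with gain $a$, and under $H_n$ for any $\gamma$, including zero,*
$$U_L\to N\big(\gamma(a\sigma_P^2+c_F),\ a^2\sigma_P^2+v_F\big)\quad\text{in distribution}.\tag{4}$$

*(b) Suppose a design satisfying (D0) gives $U_L\to N(0,s^2)$ under $H_0$, with $s>0$. Then $s^2=a^2\sigma_P^2+v_F$ for some $a\ge0$. For every $\gamma>0$ and every $x$, $\limsup_nP_{H_n}(U_L>x)$ is at most the corresponding tail probability of (4).*

It remains only to choose the gain.

**Corollary 1.** *Under the conditions of Theorem 2, the following hold among designs satisfying (D0).*

*(a) The largest relative efficiency of an exact ordinary log-rank test is*
$$\{\sigma_P(\sigma_S^2-v_F)^{1/2}+c_F\}^2/\sigma_S^4 .$$
*It is attained with $a=(\sigma_S^2-v_F)^{1/2}/\sigma_P$.*

*(b) For $\eta>0$, the largest relative efficiency of a calibrated log-rank test is attained with $a=v_F/c_F$. It equals*
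$$\frac{\sigma_P^2+c_F^2/v_F}{\sigma_S^2}\ \ge\ 1-\eta\{1-\mathrm{ARE}(0)\}.$$

So at most a fraction $\eta$ of the loss under stratified permuted blocks is unavoidable for the calibrated test.

### 3.4 Asymptotic relative efficiency under the Cox model

By (1) and (2), a bound on $\nu_*$ limits both the imbalance of the new design and the inefficiency of the existing ones. We obtain such a bound under the following model.

**(M)** $\lambda_z=R_z\lambda_0$, where $\lambda_0>0$ and the $R_z\in(0,\bar R]$ are not all equal. The censoring time $C\le\tau$ is independent of the stratum and failure time. With $\Lambda_0(t)=\int_0^t\lambda_0$, the function $G(u)=P\{\Lambda_0(C)>u\}$ is log-concave.

The censoring condition holds when $C=\tau$. With a constant baseline hazard, it also holds for uniform censoring, exponential dropout, and independent combinations of the two, truncated at $\tau$. Under (M) the strata are prognostic, because the highest-risk stratum has $\lambda_z>\tilde\lambda$.

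Define
$$p=\bar R\int_0^\infty G(u)e^{-\bar Ru}du,\qquad
q=\frac{\bar R^2}{p}\int_0^\infty uG(u)e^{-\bar Ru}du,\qquad
\kappa=\frac{2q}{p}-1.\tag{5}$$
For a patient of risk $\bar R$, the event probability is $p$, and $\kappa$ is the squared coefficient of variation of $\Lambda_0(X)$. Below, suprema and infima are over $K$, the $\pi_z$ and the $R_z$, with $G$ and $\bar R$ fixed.

**Theorem 3.** *Under (M), $\nu_*\le\kappa\le1$, and $\sup\nu_*=\kappa$.*

The limit $\nu_*\chi_1^2$ in Theorem 1 is therefore stochastically smaller than the limit $\chi_K^2$ under simple randomization.

**Theorem 4.** *Under (M), for every $\nu_D\in[0,1]$,*
$$\inf\mathrm{ARE}(\nu_D)=\min_{0\le x\le1}\frac{(1-qx)^2}{1-(1-\nu_D)px}.\tag{6}$$
*Two strata suffice to approach the infimum.*

Let $n_{SR}$, $n_{PB}$ and $n_{Cox}$ be proportional to $1/\mathrm{ARE}(1)$, $1/\mathrm{ARE}(0)$ and $1$. They represent the sample sizes giving equal local power to the log-rank test under simple randomization, the calibrated test under stratified permuted blocks, and the Cox score test.

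**Corollary 2.** *Under (M),*
$$\mathrm{ARE}(0)\ge1-\kappa^2,\qquad
\mathrm{ARE}(0)\ge\sqrt{\mathrm{ARE}(1)},\qquad
\frac{n_{SR}-n_{PB}}{n_{SR}-n_{Cox}}\ge\frac1{1+\kappa}\ge\frac12 .$$

The same bounds apply to the covariate-adjusted test of Ye et al. (2024) with stratum indicators as covariates, whose relative efficiency is $\mathrm{ARE}(0)$.

## 4. Numerical Results

This section evaluates the formulae above; we report no simulations. Suppose censoring occurs only at $\tau$, and no stratum has event probability above $p$. Then
$$q=1+(1-p)\log(1-p)/p .$$
As shown in Appendix A.6, the infimum (6) is $1-\kappa^2$ for $\nu_D=0$ and $(1-q)^2/\{1-(1-\nu_D)p\}$ for $\nu_D\ge1/3$.

**Table 1.** Exact worst cases over all strata and risks with event probabilities at most $p$. The last three columns give $\inf\mathrm{ARE}(\nu_D)$.

| $p$ | $\sup\nu_*$ | Simple randomization | Stratified urn | Permuted blocks |
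|---|---|---|---|---|
| 0.1 | 0.035 | 0.899 | 0.963 | 0.999 |
| 0.3 | 0.118 | 0.693 | 0.866 | 0.986 |
| 0.5 | 0.227 | 0.480 | 0.721 | 0.948 |
| 0.7 | 0.383 | 0.266 | 0.499 | 0.853 |
| 0.9 | 0.654 | 0.065 | 0.164 | 0.573 |

Three points follow.

1. If no stratum has event probability above one half, the calibrated test under permuted blocks loses at most 5.2% of the efficiency, however large the hazard ratios between strata. Under simple randomization the loss can approach 52%.

2. The imbalance needed for full efficiency is modest. With $p=0.5$ and two equally likely strata in a trial of 500, the asymptotic standard deviation of $D_n(z)$ in Theorem 1 is at most about 5.3 patients. Under simple randomization it is 15.8.

3. Follow-up matters most when event probabilities are high. With $p=0.9$ and $\eta=1/4$, Corollary 1 raises the guaranteed efficiency of the calibrated test from 0.573 to at least 0.893.

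## 5. Conclusions

1. For short follow-up and prognostic strata, the design alone can remove both the conservativeness and the inefficiency of the log-rank test. It must use follow-up data and tolerate the imbalance $\nu_*$.

2. For longer follow-up, Corollary 1 gives the exact limit of what a design can recover.

3. Under (M), permuted blocks with calibration already deliver at least half of the saving from modelling, and most of it when event probabilities are moderate.

4. The new design has costs. The randomization centre needs unblinded follow-up data. Under $H_n$ in Theorem 1, $U_2$ has asymptotic mean $\gamma(\sigma_S^2-\sigma_L^2)$, so the worse arm receives slightly more high-risk patients. Marginal survival curves should therefore be standardized over strata. Where the analysis can be changed freely, the stratified log-rank test is a simpler route to full efficiency.

5. The limit theorems hold for a fixed null distribution and do not guarantee finite-sample accuracy. They do not cover administrative censoring at a common closing date, where potential follow-up depends on entry time.

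The table summarizes the results under (M).

| Design | Log-rank test | Asymptotic level | Relative efficiency |
|---|---|---|---|
| Simple randomization | ordinary | exact | at least $(1-q)^2$ |
| Permuted blocks | calibrated | exact | at least $1-\kappa^2$ |
| Follow-up-adaptive, $\eta>0$ | calibrated | exact | at least $1-\eta\kappa^2$ |
| Follow-up-adaptive, $\eta=0$ | ordinary | exact | $1$ |

## Appendix

We work under $H_0$ unless stated otherwise. Contiguity, Le Cam's third lemma and the functional delta method are used as in van der Vaart (1998, Chapters 6 and 20).

### A.1 Two preliminary facts

Let $\mathcal G_i$ be generated by all strata, all random numbers and the complete outcomes of patients $1,\dots,i$. Then $\epsilon_i$ is $\mathcal G_{i-1}$-measurable.

Let $\xi_i$ be uniformly bounded functions of $(Z_i,X_i,\delta_i)$, possibly depending on $i$ and $n$, with $E(\xi_i\mid Z_i)=0$. The $\epsilon_i\xi_i$ are martingale differences with conditional variances $E(\xi_i^2\mid Z_i)$. In particular,
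$$E\Big(\sum_i\epsilon_i\xi_i\Big)^2=\sum_iE\xi_i^2.\tag{7}$$
If $n^{-1}\sum_iE\xi_i^2$ converges, the law of large numbers and the martingale central limit theorem show that $n^{-1/2}\sum_i\epsilon_i\xi_i$ is asymptotically centred normal with that variance. The same holds for vectors.

**Lemma 2.** *Assume (D0). Let $m\le n$ and $\tau\ge t_1\ge\dots\ge t_m\ge0$ be nonrandom, possibly depending on $n$. Let $\sqrt n\,g_n$ converge weakly in the uniform norm on $[0,\tau]$ to a continuous process. Then, for each $z$, both*
$$\sum_{i\le m:Z_i=z}\epsilon_ig_n(X_i\wedge t_i)\quad\text{and}\quad
\sum_{i\le m:Z_i=z}\epsilon_i1(X_i>t_i)g_n(t_i)$$
*are $o_p(\sqrt n)$.*

*Proof.* Fix an interval $B$. Let $\zeta_i$ be $1(X_i\wedge t_i\in B)$ or $1(X_i>t_i,\ t_i\in B)$, and put $b_i=E(\zeta_i\mid Z_i=z)$. Since the $t_i$ are monotone, the total variation of $(b_i)$ is bounded by an absolute constant.

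Summation by parts and (D0) give $\sum\epsilon_ib_i=o_p(n)$, where sums run over $i\le m$ with $Z_i=z$. By (7), $\sum\epsilon_i(\zeta_i-b_i)=O_p(\sqrt n)$. Hence
$$\sum\epsilon_i\zeta_i=o_p(n).\tag{8}$$

Given $\omega>0$, there is a fixed finite partition of $[0,\tau]$ into intervals on each of which $\sqrt n\,g_n$ oscillates by at most $\omega$, with probability at least $1-\omega$ for large $n$. On that event, replacing $g_n$ by a step function changes either sum by at most $\omega\sqrt n$. By (8), the step function gives finitely many terms of order $O_p(n^{-1/2})o_p(n)$. Let $\omega\to0$. ∎

### A.2 Proof of Lemma 1

The pooled and stratum-specific Nelson–Aalen estimators are computed from i.i.d. data with $y_z(\tau)>0$. Their errors therefore satisfy the condition on $g_n$. Lemma 2 with $t_i=\tau$ gives
$$U_L=n^{-1/2}\sum_i\epsilon_i\tilde O_i+o_p(1)=U_1+U_2+o_p(1).$$
It likewise shows that the stratified numerator is $S+o_p(1)$.

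By (8), the number at risk in stratum $z$ and either arm, divided by $n$, tends to $\pi_zy_z(t)/2$. Monotonicity and continuity make the convergence uniform. Both variance estimators therefore tend to $E\delta_i/4$. Joint normality of $(S,U_1)$ follows from A.1.

The assignment probabilities are the same functions of the observed past under both hypotheses, so they cancel from the likelihood ratio. With $\theta=\gamma/\sqrt n$, its logarithm is
$$\sum_i\big\{\theta\epsilon_i\delta_i/2-(e^{\theta\epsilon_i/2}-1)\Lambda_{Z_i}(X_i)\big\}
=\gamma S-\gamma^2\sigma_S^2/2+o_p(1).$$
Thus $H_n$ is contiguous to $H_0$, and the $o_p(1)$ statements carry over. ∎

### A.3 The coin reaches its target

Here $\eta\in[0,1)$ is arbitrary. Write $m=n-k_n$.

**Tracking.** Choose $b>0$ with $\rho=p_0e^{-b}+(1-p_0)e^b<1$. Let $W_j$ be the distance of $D_j(z)$ from $[-\ell_n,\ell_n]$. The target lies in this interval. At every arrival in stratum $z$, conditionally on the strata and the past,
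$$E(e^{bW_j}\mid\text{past})\le\rho e^{bW_{j-1}}+e^b .$$
Hence $Ee^{bW_j}\le e^b/(1-\rho)$ and $\max_jW_j=O_p(\log n)$. This proves (D0).

After patient $m$, the same recursion holds for the distance to the fixed target. That distance starts at no more than $2\ell_n+O_p(\log n)$, and stratum $z$ receives $\pi_zk_n\{1+o_p(1)\}$ further patients. Since $k_n/\ell_n\to\infty$, iteration gives
$$D_n(z)-d_m(z)=O_p(1).\tag{9}$$

**Estimation.** At time $m$, the estimates use $\{1-\eta+o(1)\}n$ i.i.d. patients. They are built from empirical distribution functions by products, ratios with denominators bounded away from zero, and Stieltjes integration. By the functional delta method, the errors in the estimates of $\Lambda_z$, $\tilde\Lambda$ and $\tilde E_z(\cdot)$ satisfy the condition on $g_n$.

Apply Lemma 2 with $t_i=t_{im}$, and with $t_i=0$ for the constant term in $Q_i(t)$. Removing the hats from $\hat O_i$ and $\hat Q_i$ changes the sum in (3) by $o_p(\sqrt n)$. By (7), so does replacing $\hat a$ by $a$.

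**The last patients.** Define
$$S_P=n^{-1/2}\sum_i\epsilon_iO_i(t_{in}),\qquad U_P=n^{-1/2}\sum_i\epsilon_iQ_i(t_{in}),$$
and put $S_F=S-S_P$ and $U_F=U_1-U_P$.

The processes $O_i(t)$ and $Q_i(t)$ are bounded and start at zero. They are Lipschitz apart from one jump at $X_i$ when $X_i<\tau$. Since the hazards are bounded, their increments over $(t,t']$ have second moments $O(t'-t)$.

Set $t_{im}=0$ for $i>m$. Then
$$\sum_i(t_{in}-t_{im})=\sum_{j=m}^{n-1}\min(jh_n,\tau)\le k_n\tau=o(n).$$
By (7), the sum in (3) is therefore $\sqrt n\,(aS_P-U_P)+o_p(\sqrt n)$.

If $\sigma_E>0$, the untruncated target is $O_p(\sqrt n)$, so truncation is inactive with probability tending to one. By (9),
$$n^{-1/2}D_n(z)=\frac{\pi_z\tilde E_z}{\sigma_E^2}(aS_P-U_P)+o_p(1).\tag{10}$$
Multiply by $\tilde E_z$, sum over $z$ and apply Lemma 1 to obtain
$$U_L=aS_P+U_F+o_p(1).\tag{11}$$

### A.4 Proof of Theorem 1

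**(a) and (b).** If $\sigma_E=0$, then $U_2=0$ and $\operatorname{var}Q_i=\sigma_S^2$. Lemma 1 then shows that $T_L$ is exact.

Let $\sigma_E>0$. Since $\eta=0$, only $o(n)$ patients have $t_{in}<\tau$, and (7) gives $S_F,U_F=o_p(1)$. Equation (11) with $a=1$ becomes $U_L=S+o_p(1)$. Lemma 1 and Le Cam's third lemma give equivalence, exactness and efficiency. By (10),
$$\Delta_n=(S-U_1)^2/\sigma_E^2+o_p(1)\to\nu_*\chi_1^2 .$$

Suppose $\nu_*=0$. Then $(\Lambda_z-\tilde\Lambda)(X_i)$ is almost surely constant in each stratum. An absolutely continuous function has derivative zero almost everywhere on a level set. Hence $\lambda_z=\tilde\lambda$ almost everywhere on $\{\lambda_z>0\}$.

Thus each $\lambda_z(t)$ is either $0$ or $\tilde\lambda(t)$, for almost every $t$. Since $\tilde\lambda(t)$ averages them with positive weights, all equal $\tilde\lambda(t)$. This contradicts $\sigma_E>0$.

**(c).** Take any subsequential null limit $(T,S)$ of $(T_L,S)$, and fix $\gamma>0$. The alternative limit has density $\exp(\gamma S-\gamma^2\sigma_S^2/2)$ relative to it. For each $x$, the events $\{T>x\}$ and $\{S/\sigma_S>x\}$ have the same size and power. Uniqueness in the Neyman–Pearson lemma makes them equal almost surely. Hence $U_L=S+o_p(1)$, that is,
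$$U_2=S-U_1+o_p(1)\to N(0,\nu_*\sigma_E^2).\tag{12}$$

Cauchy–Schwarz gives $U_2^2\le\Delta_n\sum_z(n_z/n)\tilde E_z^2$, which proves the bound on $\Delta_n$. Under (D), $U_2\to N(0,\nu_D\sigma_E^2)$, so $\nu_D=\nu_*$.

For a baseline design, $U_2$ is constant given $\mathcal G_0$. Conditionally on $\mathcal G_0$, however, $S-U_1$ is asymptotically normal with positive variance. This contradicts (12). ∎

### A.5 Proofs of Theorem 2 and Corollary 1

The empirical distribution of the $t_{in}$ converges to the law of $A$. By A.1, $(S_P,U_P,S_F,U_F)$ is asymptotically normal. Orthogonality of martingale increments makes the first pair uncorrelated with the second.

In the limit, $S_P$ has variance $\sigma_P^2\ge(1-\eta)\sigma_S^2>0$. Also $U_F$ has variance $v_F\le\sigma_S^2$, and $\operatorname{cov}(S_F,U_F)=c_F$. Equation (11) and Le Cam's third lemma prove Theorem 2(a).

For (b), let $\mathcal F$ be generated by the random numbers and all histories $\mathcal H_i(t_{in})$. All assignments are $\mathcal F$-measurable, and so are $S_P$ and $\Psi_n=U_P+U_2$.

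Given $\mathcal F$, the summands of $\sqrt n\,(S_F,U_F)$ are independent, bounded and centred. Their conditional covariance matrices depend only on the individual histories, so their average converges by the law of large numbers. By the conditional central limit theorem, $(S_F,U_F)$ is asymptotically independent of $(\Psi_n,S_P)$.

Since $U_L=\Psi_n+U_F+o_p(1)$, the sequence $\Psi_n$ is tight. Pass to a subsequence along which $(\Psi_n,S_P,S_F,U_F)$ converges, and write $\Psi$ for the first component of the limit. Dividing characteristic functions shows that $s^2\ge v_F$ and $\Psi\sim N(0,s^2-v_F)$. Thus $\Psi$ has the null law of $aS_P$, where $a=(s^2-v_F)^{1/2}/\sigma_P$.

The limiting likelihood ratio factors into a function of $S_P$ and a function of $S_F$. Under the alternative, $\Psi$ and $U_F$ therefore remain independent, with $U_F\sim N(\gamma c_F,v_F)$. For $\gamma>0$, the Neyman–Pearson lemma gives
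$$P_\gamma(\Psi>x)\le P_\gamma(aS_P>x)\quad\text{for all }x.$$
This is trivial if $a=0$. Adding the independent variable $U_F$ preserves the ordering and proves (b).

It follows that the best relative efficiency at null variance $a^2\sigma_P^2+v_F$ is
$$\frac{(a\sigma_P^2+c_F)^2}{\sigma_S^2(a^2\sigma_P^2+v_F)}.\tag{13}$$
The ordinary test is exact when this variance equals $\sigma_S^2$, which proves Corollary 1(a).

The martingales $O_i(\cdot)$ and $Q_i(\cdot)$ jump together only at a failure. Therefore
$$c_F=\tfrac14E\big[\delta_i1(X_i>A)\{1-2\tilde E_{Z_i}(X_i)\}\big].$$
We have $2\tilde E_z(t)\le P(\delta_i=1\mid X_i>t,Z_i=z)<1$. Hence $c_F>0$ and $v_F>0$ when $\eta>0$. By Cauchy–Schwarz, (13) is maximized at $a=v_F/c_F$, with the stated value.

Finally, put $M_b(t)=O_i(t)-bQ_i(t)$. This is a martingale, and $P(A<\tau)=\eta$. Consequently
$$\sigma_S^2-\sigma_P^2-\frac{c_F^2}{v_F}
=\min_bE\{M_b(\tau)-M_b(A)\}^2
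\le\eta\min_bE\{M_b(\tau)^2\}
=\eta\sigma_S^2\{1-\mathrm{ARE}(0)\}.$$
This proves Corollary 1(b). ∎

### A.6 Proofs of Theorems 3 and 4 and Corollary 2

Use the time scale $u=\Lambda_0(t)$, and put $u_0=\Lambda_0(\tau)$ and $R=R_{Z_i}$. Define
$$L(u)=Ee^{-Ru},\qquad \mu(u)=\frac{E(Re^{-Ru})}{L(u)},\qquad
w(u)=E\big[\{R-\mu(u)\}^2e^{-Ru}\big].$$
The pooled hazard is $\mu$. It decreases, because $\mu'=-w/L$.

**Step 1: two identities.** We have
$$2(\tilde O_i-O_i)=\int_0^{\Lambda_0(X_i)}\{R-\mu(u)\}\,du,$$
and $P\{\Lambda_0(X_i)>u\mid Z_i\}=G(u)e^{-Ru}$. Since $O_i$ and $\tilde O_i$ have equal variances, $\sigma_S^2-\sigma_L^2=E(\tilde O_i-O_i)^2/2$. Thus
$$4(\sigma_S^2-\sigma_L^2)
=\int G(u)\,E\Big[e^{-Ru}\{R-\mu(u)\}\Big\{Ru-\int_0^u\mu\Big\}\Big]du
=\int uG(u)w(u)\,du.\tag{14}$$
This is Ye and Shao's formula for $\sigma_L^2$.

Next, $2\tilde E_z=\int G(u)e^{-R_zu}\{R_z-\mu(u)\}\,du$. Square this as a double integral over $(u,v)$, average over $z$, and centre $R$ at $\mu(u+v)$. The result is
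$$4\sigma_E^2=\iint G(u)G(v)\Big[w(u+v)+L(u+v)\{\mu(u)-\mu(u+v)\}\{\mu(v)-\mu(u+v)\}\Big]du\,dv.$$
The second term in brackets is nonnegative. Writing $*$ for convolution, we obtain
$$4\sigma_E^2\ge\int(G*G)(u)\,w(u)\,du.\tag{15}$$

**Step 2: comparing (14) and (15).** The function $\Gamma=-\log G$ is convex and nondecreasing, with $\Gamma(0)=0$. For $0<u<u_0$,
$$\frac{(G*G)(u)}{uG(u)}=\int_0^1\exp\{\Gamma(u)-\Gamma(yu)-\Gamma((1-y)u)\}\,dy.$$
The exponent vanishes at $u=0$. Almost everywhere, its derivative in $u$ is
$$y\{\Gamma'(u)-\Gamma'(yu)\}+(1-y)\{\Gamma'(u)-\Gamma'((1-y)u)\}\ge0 .$$
So the ratio is nondecreasing and at least one. For $u\ge u_0$, we have $uG(u)=0$.

By (5),
$$\int(G*G)(u)e^{-\bar Ru}du=\frac{p^2}{\bar R^2},\qquad
\int uG(u)e^{-\bar Ru}du=\frac{pq}{\bar R^2}.$$
It follows that $q\le p<1$, and hence $\kappa\le1$.

Put $\varphi(u)=(G*G)(u)-(p/q)\,uG(u)$. Then $\int\varphi(u)e^{-\bar Ru}du=0$. By monotonicity of the ratio, there is $u_1\in[0,u_0]$ with $\varphi\le0$ before $u_1$ and $\varphi\ge0$ after it. Moreover,
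$$e^{\bar Ru}w(u)=\min_cE\{(R-c)^2e^{(\bar R-R)u}\}$$
is nondecreasing, as a minimum of nondecreasing functions. Therefore
$$\int\varphi w=\int\varphi(u)e^{-\bar Ru}\{e^{\bar Ru}w(u)-e^{\bar Ru_1}w(u_1)\}\,du\ge0 .$$
With (14) and (15), this gives
$$\sigma_E^2\ge(p/q)(\sigma_S^2-\sigma_L^2).\tag{16}$$
By (2), inequality (16) says that $\nu_*\le\kappa$.

**Step 3: the range of $\sigma_L^2$.** Let $p(R)$ and $q(R)$ be given by (5) with $R$ in place of $\bar R$. Then $q(R)$ is the mean of the density proportional to $G(y/R)e^{-y}$.

For $R\le\bar R$, the ratio $G(y/R)/G(y/\bar R)$ is nonincreasing in $y$, because $\Gamma$ is convex and nondecreasing. Hence $q(R)\le q$. Since $w(u)\le E(R^2e^{-Ru})$, equation (14) gives
$$4(\sigma_S^2-\sigma_L^2)\le E\{p(R)q(R)\}\le q\,Ep(R)=4q\sigma_S^2 .$$
Thus $\sigma_L^2/\sigma_S^2=1-qx$ for some $x\in[0,1]$. By (16), $\sigma_E^2/\sigma_S^2\ge px$. Substitution in (1) proves the lower bound in (6).

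**Step 4: sharpness.** Fix $x\in(0,1)$ and let $\omega\downarrow0$. Give one stratum risk $\bar R$ and probability $\omega x/p$. Give the other risk $\omega(1-x)/\int G$.

Uniformly on $[0,u_0]$, we have $\mu=O(\omega)$ and $w(u)=(\omega x/p)\bar R^2e^{-\bar Ru}+O(\omega^2)$. The two values of $2\tilde E_z$ are $p+O(\omega)$ and $O(\omega)$. Up to errors $O(\omega^2)$, therefore,
$$4\sigma_S^2=\omega,\qquad 4(\sigma_S^2-\sigma_L^2)=\omega qx,\qquad 4\sigma_E^2=\omega px .$$
Hence $\nu_*\to\kappa$, and $\mathrm{ARE}(\nu_D)$ tends to the ratio in (6) at $x$. The endpoints follow by continuity. This proves Theorems 3 and 4.

**Step 5: consequences.** Since $2q=p(1+\kappa)$,
$$(1-qx)^2-(1-\kappa^2)(1-px)=(\kappa-qx)^2.\tag{17}$$
This gives the first bound of Corollary 2.

Put $r=\sigma_L^2/\sigma_S^2\in(0,1)$, so that $\mathrm{ARE}(1)=r^2$. By (16) and $p\ge q$, we have $\sigma_S^2-\sigma_E^2\le\sigma_L^2$. Hence $\mathrm{ARE}(0)\ge r$, which is the second bound. The third follows from
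$$\frac{n_{SR}-n_{PB}}{n_{SR}-n_{Cox}}=\frac{\sigma_E^2/\sigma_S^2}{1-r^2}=\frac2{(1+\nu_*)(1+r)}\ge\frac1{1+\kappa}.$$

It remains to justify the formulae in Section 4. When $C=\tau$, the inequality $\kappa\le q$ is equivalent to $-\log(1-p)\ge2p/(2-p)$, which holds on $(0,1)$. So $x=\kappa/q$ is allowed in (17), and the infimum at $\nu_D=0$ is $1-\kappa^2$.

For $\nu_D\ge1/3$, put $b=(1-\nu_D)p\le2p/3$. The derivative of the ratio in (6) has the sign of $b(1+qx)-2q$. Since $q\le(1+\kappa)/2$,
$$b(1+qx)-2q\le p(1+\kappa/3)-p(1+\kappa)\le0 .$$
The minimum is therefore at $x=1$. ∎

## References

Aalen, O. O., Cook, R. J. and Røysland, K. (2015). Does Cox analysis of a randomized survival study yield a causal treatment effect? *Lifetime Data Analysis* 21, 579–593.

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Bai, Y., Liu, J., Shaikh, A. M. and Tabord-Meehan, M. (2023). On the efficiency of highly stratified experiments. arXiv:2307.15181.

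Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58, 403–417.

Hu, F., Zhang, L.-X. and He, X. (2009). Efficient randomized-adaptive designs. *Annals of Statistics* 37, 2543–2560.

Johnson, V. P., Gekhtman, M. and Kuznetsova, O. M. (2022). Validity of tests for time-to-event endpoints in studies with the Pocock and Simon covariate-adaptive randomization. arXiv:2202.03892.

Lagakos, S. W. and Schoenfeld, D. A. (1984). Properties of proportional-hazards score tests under misspecified regression models. *Biometrics* 40, 1037–1048.

Lu, X. and Tsiatis, A. A. (2008). Improving the efficiency of the log-rank test using auxiliary covariates. *Biometrika* 95, 679–694.

Rosenberger, W. F. and Sverdlov, O. (2008). Handling covariates in the design of clinical trials. *Statistical Science* 23, 404–419.

Shao, J., Yu, X. and Zhong, B. (2010). A theory for testing hypotheses under covariate-adaptive randomization. *Biometrika* 97, 347–360.

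Slud, E. (1991). Relative efficiency of the log rank test within a multiplicative intensity model. *Biometrika* 78, 621–630.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Ye, T. and Shao, J. (2020). Robust tests for treatment effect in survival analysis under covariate-adaptive randomization. *Journal of the Royal Statistical Society B* 82, 1301–1323. Notation here follows arXiv:1811.07232.

Ye, T., Shao, J. and Yi, Y. (2024). Covariate-adjusted log-rank test: guaranteed efficiency gain and universal applicability. *Biometrika* 111, 691–705.

Zelen, M. (1974). The randomization and stratification of patients to clinical trials. *Journal of Chronic Diseases* 27, 365–375.

Zhou, J., Liu, Q., Mo, M. and Xia, A. (2026). Improving power in randomized controlled trials with time-to-event endpoints: a risk-free approach. arXiv:2605.27711.
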